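# On the Accumulation of Tracking Error in Stochastic Multi-Level Compositional Gradient Descent Ascent

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-reduced methods for $K$-level compositional problems track each inner level with its own momentum estimator. The levels use independent samples, so their errors might be expected to cancel. However, the iterates depend on these errors and can align them. We determine the cost of this feedback. Consider nonexpansive levels, steps of length $s$, and $b$ samples per level and step, and measure the error in units of $\sqrt{s/b}$. The standard estimator has error $O(K^{1/4})$ along a fixed path, but $\Theta(K^{3/4})$ along an adaptive one, even when optimally tuned. We give a new estimator that back-propagates its own error and attains $O(K^{1/2})$. A fingerprinting argument shows that no estimator does better. Combined with smoothed gradient descent ascent, the new estimator solves nonconvex-PL compositional minimax problems with $O(K^3\kappa^{3/2}/\epsilon^3)$ samples per level, to leading order, with no further dependence on $K$.

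## 1 Introduction

We consider the problem

$$\min_{x}\max_{y}\ f(G(x),y),\qquad G=g^{(K)}\circ\cdots\circ g^{(1)},\tag{1}$$

where $f$ and every $g^{(k)}$ are expectations available through samples. Zhang and Gao [1] solve (1) under the Polyak-Łojasiewicz (PL) condition in $y$. Their method follows the inner values with one STORM estimator [2] per level:

$$h_{t+1}^{(k)}=\hat g^{(k)}(h_{t+1}^{(k-1)})+(1-a)\big(h_t^{(k)}-\hat g^{(k)}(h_t^{(k-1)})\big),\qquad h_t^{(0)}=x_t.\tag{2}$$

Here $\hat g^{(k)}$ is the average of $b$ fresh samples. They identify the accumulation of error across levels as a main difficulty, and their bounds contain factors $2^K$ even when every level is nonexpansive.

The usual analysis bounds the error of each level and adds the bounds. This looks wasteful, because independent errors should add in squares. Yet each error reaches the output through Jacobians that depend on $x_t$, and $x_t$ is computed from the same errors. This leads to our question: **can the iterates align the errors of different levels, and how much of this alignment can an estimator prevent?**

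Table 1: Time-averaged error in tracking $G(x_t)$, in units of $\sqrt{s/b}$.

| Estimator | Path | Error |
|---|---|---|
| Level-wise, Eq. (2) (Thm. 4.3) | Fixed | $O(K^{1/4})$ |
| Level-wise, best $a$ (Thm. 4.3) | Adaptive | $\Theta(K^{3/4})$ |
| Adjoint-VR (Thm. 4.1) | Adaptive | $O(K^{1/2})$ |
| Every estimator (Thm. 4.2) | Adaptive | $\Omega(K^{1/2})$ |

Our contributions are as follows.

- We design Adjoint-VR, which needs a factor $\sqrt K$ fewer samples than (2) for the same worst-case accuracy.
- We prove a matching lower bound for all estimators. It holds even if the path sees only the reported estimates of $G(x_t)$.
- We obtain a sample complexity for (1) that is cubic in $K$ per level and retains the rate $\kappa^{3/2}/\epsilon^3$.

## 2 Related Work

### 2.1 Stochastic Compositional Optimization

Multi-level methods originate in [3]. Level-wise tracking is used in [4, 5, 6] and recently in [7], whose constants are exponential in the depth. The closest result on depth is that of Zhang and Xiao [5], who treat minimization. Their total sample count is stated as $O(K^4/\epsilon^3)$, but this treats the smoothness and variance constants of the whole composition as fixed. The smoothness constant alone is of order $K$ in our setting. Our total count is $O(K^4/\epsilon^3)$ with all such factors included.

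For minimax problems, the smoothing technique and its potential function come from [8, 9]. Recent lower bounds [10, 11] address the condition number in problems without composition.

### 2.2 Adaptive Data Analysis and Online Regression

Our lower bound follows the strategy of Hardt and Ullman [13] and Steinke and Ullman [14]: identify the data behind an answer, then make that data useless. It also uses the score identity of [15] and the Bernoulli oracles of [12]. Elder [16] studies the related difficulty that a query can itself reveal information.

Our upper bound adapts the worst-case analysis of least-mean-squares regression [17]. Correcting a trajectory through an adjoint equation is classical in data assimilation [18]. We know of no earlier use of these ideas for multi-level variance reduction.

## 3 Preliminaries

### 3.1 Notations

Let $K\ge2$ and $G^{(k)}=g^{(k)}\circ\cdots\circ g^{(1)}$. We write $D$ for the Jacobian. The letters $c,C$ denote universal positive constants. For estimates with $h^{(0)}=x$, define the *residuals* and *errors*

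$$e^{(k)}=h^{(k)}-g^{(k)}(h^{(k-1)}),\qquad E^{(k)}=h^{(k)}-G^{(k)}(x).$$

### 3.2 Assumptions

**Assumption 3.1.** *(Inner levels.)* Sample values and Jacobians are unbiased. For every level $g$ and all $u,u',v,\lambda$:

- $\mathbb E\|Dg(u;\xi)v\|^2\le\|v\|^2$ and $\mathbb E\|Dg(u;\xi)^\top\lambda\|^2\le\|\lambda\|^2$;
- $\mathbb E\|Dg(u;\xi)-Dg(u';\xi)\|^2\le\|u-u'\|^2$;
- $\mathbb E\|g(u;\xi)-g(u)\|^2\le1$.

The first condition is a mean-square version of $C_g=1$ in [1]. It holds for sufficiently short gradient steps on smooth convex sample losses.

**Assumption 3.2.** *(Outer level; used only for Theorem 5.1.)*

- $\nabla f(\cdot;\zeta)$ is unbiased, has variance at most one, and is 1-Lipschitz in mean square. Also, $\mathbb E\|\nabla_1f(\cdot;\zeta)\|^2\le1$.
- $\Phi(x)=\max_yf(G(x),y)$ is attained and bounded below.
- $\|\nabla_yf(G(x),y)\|^2\ge2\mu\,(\Phi(x)-f(G(x),y))$, where $\kappa:=1/\mu\ge1$.

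**Definition 3.3.** *(Tracking.)* An estimator receives $x_0,x_1,\dots$ one at a time, with $\|x_{t+1}-x_t\|\le s$, and reports $h_t^{(K)}$ after receiving $x_t$. One *call* draws a fresh sample of one level and returns its value and Jacobian at two points chosen beforehand. The tracking error is

$$\mathrm{Err}=\frac1T\sum_{t<T}\mathbb E\|h_t^{(K)}-G(x_t)\|.$$

A path is *fixed* if it is deterministic. It is *adaptive* if $x_{t+1}$ may depend on the instance, on private randomness, and on everything up to step $t$. An adaptive path is *output-driven* if it observes the estimator only through $h_0^{(K)},\dots,h_t^{(K)}$.

### 3.3 Challenges

To first order, $E^{(K)}=\sum_kA_ke^{(k)}$, where $A_k$ is the Jacobian of the levels after $k$.

**For algorithm design, the difficulty is that the $A_k$ can depend on the residuals.** Then $\|E^{(K)}\|^2$ can be as large as $K\sum_k\|e^{(k)}\|^2$. Making every residual small enough to absorb this factor is too expensive.

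**For the lower bound, the difficulty is that the $A_k$ are visible.** A path that aligns unknown vectors may reveal them by doing so. Moreover, the alignment must be implemented by maps that are both nonexpansive and uniformly smooth.

## 4 Algorithm 1: Adjoint-VR

### 4.1 Algorithmic Design

Let $J_k=Dg^{(k)}(h^{(k-1)})$. Define the linearized errors and their weighted energy by

$$\bar E^{(0)}=0,\qquad \bar E^{(k)}=J_k\bar E^{(k-1)}+e^{(k)},\qquad Q=\sum_{k=1}^K\alpha_k\|\bar E^{(k)}\|^2,\tag{3}$$

where $\alpha_k=\frac1{2K}+\frac12\mathbf 1\{k=K\}$. These weights sum to one.

The momentum term in (2) is a stochastic gradient step on $\frac12\sum_k\|e^{(k)}\|^2$. We take a step on $\frac12Q$ instead, again with respect to the residuals. This concentrates the correction on the combinations of residuals that the path currently amplifies.

> **Algorithm 1: Adjoint-VR.** Set $\eta=s/K$. Initialize $h_0$ by a forward pass with batch size $B=\lceil Kb/(s^2T)\rceil$. Given $x_{t+1}$, draw four independent batches of size $b$ per level. Two give estimates $\hat J_k,\tilde J_k$ of $J_k$, and two give averaged maps $\tilde g^{(k)},\hat g^{(k)}$.
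>
> 1. *Forward pass.* With $\hat E^{(0)}=0$, set
> $\hat E^{(k)}=\hat J_k\hat E^{(k-1)}+h_t^{(k)}-\tilde g^{(k)}(h_t^{(k-1)})$.
> 2. *Backward pass.* With $\lambda^{(K)}=\alpha_K\hat E^{(K)}$, set
> $\lambda^{(k)}=\alpha_k\hat E^{(k)}+\tilde J_{k+1}^\top\lambda^{(k+1)}$.
> 3. *Update.* With $h_{t+1}^{(0)}=x_{t+1}$, set
> $h_{t+1}^{(k)}=h_t^{(k)}+\hat g^{(k)}(h_{t+1}^{(k-1)})-\hat g^{(k)}(h_t^{(k-1)})-\eta\lambda^{(k)}$.

The Jacobians are used only through products with vectors.

### 4.2 Theoretical Analysis

**Theorem 4.1.** *Suppose Assumption 3.1 holds, $s\le1/63$, $sT\ge\sqrt K$, and $b\ge\max\{K,K^3s\}$. Algorithm 1 makes at most $5KbT$ calls, and on every adaptive path*

$$\mathrm{Err}\le45\sqrt{Ks/b},\qquad \frac1{TK}\sum_{t<T}\sum_{k=1}^K\mathbb E\|E_t^{(k)}\|\le45\sqrt{Ks/b}.$$

**Theorem 4.2.** *Let $K\ge C$, $s\le1$, $sT\ge C\sqrt K$, and $b\ge CK^4s$. For every randomized estimator making at most $KbT$ calls, there are an instance satisfying Assumption 3.1 and an output-driven path with*

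$$\mathrm{Err}\ge c\sqrt{Ks/b}.$$

**Theorem 4.3.** *Let $K\ge C$, $s\le1/K$, and $sT\ge C\sqrt K$. Let $b$ be sufficiently large in terms of $K,s,T$, and start (2) from exact values. Under Assumption 3.1:*

*(a) With $a=s/\sqrt K$, we have $\mathrm{Err}\le CK^{1/4}\sqrt{s/b}$ on fixed paths and $\mathrm{Err}\le CK^{3/4}\sqrt{s/b}$ on adaptive paths.*

*(b) For every $a\in[0,1]$, some instance and adaptive path give $\mathrm{Err}\ge cK^{3/4}\sqrt{s/b}$.*

**Remark 4.4.** Compared with the fixed-path guarantee, adaptivity therefore costs every estimator a factor $\sqrt K$ in samples. Level-wise momentum loses a second factor $\sqrt K$, which Adjoint-VR recovers.

**Proof Sketch.** For Theorem 4.1, each step removes about $\eta Q$ from $\sum_k\|e^{(k)}\|^2$, while sampling adds only $O(s^2/b)$. A path that aligns the residuals thus causes their removal.

For Theorem 4.2, each level hides a vector that is expensive to discover. An accurate answer must use about $\sqrt K$ of these vectors, and it reveals which ones it used. The path then stops aligning those vectors, which forces new discoveries. Complete proofs are in Appendices A and B.

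## 5 Algorithm 2: Smoothed-GDA with Adjoint-VR

### 5.1 Algorithmic Design

For independent samples, define the stochastic gradient at the estimates:

$$U(h,y)=\Big(Dg^{(1)}(h^{(0)};\xi^{(1)})^\top\cdots Dg^{(K)}(h^{(K-1)};\xi^{(K)})^\top\nabla_1f(h^{(K)},y;\zeta),\ \ \nabla_2f(h^{(K)},y;\zeta)\Big).$$

As in [5], we normalize the steps. Write $\mathsf N(v)=v/\|v\|$ and $\mathsf N(0)=0$.

> **Algorithm 2.** Set $\omega=4K$ and $z_0=x_0$. Initialize $h_0$ as in Algorithm 1, and let $(p_0,q_0)$ average $B$ copies of $U(h_0,y_0)$. At step $t$:
>
> 1. Set $x_{t+1}=x_t-s\,\mathsf N(p_t+\omega(x_t-z_t))$.
> 2. Set $y_{t+1}=y_t+\frac{\sqrt Ks}{4}\mathsf N(q_t)$ and $z_{t+1}=z_t+\frac{s}{64\sqrt\kappa}\mathsf N(x_t-z_t)$.
> 3. Compute $h_{t+1}$ by Algorithm 1.
> 4. With $\hat U$ an average of $b$ fresh copies of $U$, set
> $(p_{t+1},q_{t+1})=\hat U(h_{t+1},y_{t+1})+(1-s)\big((p_t,q_t)-\hat U(h_t,y_t)\big)$.
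>
> Return $(x_t,y_t)$ for a uniformly random $t<T$.

### 5.2 Theoretical Analysis

Let $\Delta=1+[\Phi(x_0)-\inf\Phi]+[\Phi(x_0)-f(G(x_0),y_0)]$.

**Theorem 5.1.** *Suppose Assumptions 3.1–3.2 hold and $\epsilon\le1$. Set*

$$\epsilon'=\frac{\epsilon}{C\sqrt\kappa},\qquad s=\frac{\epsilon'}K,\qquad b=\Big\lceil\frac{K^2}{\epsilon'}\Big\rceil,\qquad T=\Big\lceil\frac{\Delta/\epsilon'+\sqrt K}{s}\Big\rceil.$$

*The output of Algorithm 2 satisfies*

$$\mathbb E\|\nabla_xf(G(x),y)\|\le\epsilon,\qquad \mathbb E\|\nabla_yf(G(x),y)\|\le\epsilon/\sqrt{(K+1)\kappa}.$$

*The number of samples per level is $O(K^3\kappa^{3/2}\Delta/\epsilon^3+K^{7/2}\kappa/\epsilon^2)$.*

**Remark 5.2.** The condition number of [1] equals $(K+1)\kappa$ in our normalization. So this is the stationarity target of their smoothed algorithm, in expected norm. Taking $f$ independent of $y$ covers minimization.

**Proof Sketch.** The smoothed potential decreases until the gradients are comparable to their estimation error. Theorem 4.1 bounds that error by $O(K\sqrt{Ks/b})=O(\epsilon')$. The complete proof is in Appendix C.

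## 6 Conclusion

The optimal error for tracking a $K$-level composition along an adaptive path is $\Theta(\sqrt{Ks/b})$. Back-propagating the tracking error attains this rate, and level-wise momentum does not.

Our lower bounds use high dimension and mean-square, rather than almost-sure, Lipschitz conditions. They concern tracking. We do not prove that the exponent in Theorem 5.1 is optimal, since an optimizer has some control over its own path.

## A Appendix: Upper Bounds for Tracking

Let $\mathbb E_t$ condition on the past and on $x_{t+1}$. Write $\|v\|_t=(\mathbb E_t\|v\|^2)^{1/2}$ and $R_t=\sum_k\|e_t^{(k)}\|^2$.

### A.1 Useful Lemmas

**Lemma A.1.** *For nonexpansive levels with $L$-Lipschitz Jacobians,*

$$\|E^{(k)}-\bar E^{(k)}\|\le\frac L2\sum_{j<k}\|\bar E^{(j)}\|^2.$$

*The same holds if (3) uses the Jacobians at the points $G^{(k-1)}(x)$.*

*Proof.* With $h=h^{(k-1)}$, we have $E^{(k)}=e^{(k)}+g^{(k)}(h)-g^{(k)}(h-E^{(k-1)})$. Replacing $E^{(k-1)}$ by $\bar E^{(k-1)}$ changes this by at most $\|E^{(k-1)}-\bar E^{(k-1)}\|$. Linearizing then changes it by at most $\frac L2\|\bar E^{(k-1)}\|^2$, and induction gives the bound. For the second statement, expand around $G^{(k-1)}(x)$ instead. ∎

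**Lemma A.2.** *Let $b\ge2$, and consider an update*

$$h_{t+1}^{(k)}=h_t^{(k)}+\hat g^{(k)}(h_{t+1}^{(k-1)})-\hat g^{(k)}(h_t^{(k-1)})-d^{(k)},$$

*where the batch of $\hat g^{(k)}$ is independent of its two arguments. Let $\nu^{(k)}$ be the batch difference minus its conditional mean, and let $S=s+\sum_k\|d^{(k)}\|_t$. Then $e_{t+1}^{(k)}=e_t^{(k)}-d^{(k)}+\nu^{(k)}$, and*

$$\|h_{t+1}^{(k)}-h_t^{(k)}\|_t\le S,\qquad \sum_k\|\nu^{(k)}\|_t^2\le4S^2/b.$$

*Proof.* The identity follows from the definition of the residuals. Put $u_k=\|h_{t+1}^{(k)}-h_t^{(k)}\|_t$, and let $m_k$ be the corresponding norm of the batch difference.

A single-sample difference has second moment at most $u_{k-1}^2$ and expected conditional variance $b\|\nu^{(k)}\|_t^2$. Averaging divides that variance by $b$, so

$$m_k^2\le u_{k-1}^2-(b-1)\|\nu^{(k)}\|_t^2,\qquad u_k\le m_k+\|d^{(k)}\|_t.$$

Hence $u_k,m_k\le S$. Summing over $k$ gives

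$$(b-1)\sum_k\|\nu^{(k)}\|_t^2\le s^2+\sum_k(u_k^2-m_k^2)\le s^2+2S(S-s)\le2S^2.\qquad∎$$

### A.2 Proof of Theorem 4.1

The forward pass is unbiased for $\bar E^{(k)}$. Its error $Z^{(k)}=\hat E^{(k)}-\bar E^{(k)}$ satisfies

$$Z^{(k)}=J_kZ^{(k-1)}+(\hat J_k-J_k)\hat E^{(k-1)}-(\tilde g^{(k)}-g^{(k)})(h_t^{(k-1)}).$$

The three terms are orthogonal in $L^2$, so

$$\|Z^{(k)}\|_t^2\le(1+1/b)\|Z^{(k-1)}\|_t^2+(\|\bar E^{(k-1)}\|^2+1)/b.$$

Since $b\ge K$ and $\sum_k\|\bar E^{(k)}\|^2\le2KQ_t$, this gives $\|Z^{(k)}\|_t^2\le6Q_t+3K/b$. By Minkowski's and Jensen's inequalities,

$$\|\lambda^{(k)}\|_t\le\sum_j\alpha_j\|\hat E^{(j)}\|_t\le\Lambda_t:=\sqrt{7Q_t+3K/b}.\tag{4}$$

Let $\bar\lambda^{(k)}=\mathbb E_t\lambda^{(k)}$. By independence, $\bar\lambda^{(k)}-J_{k+1}^\top\bar\lambda^{(k+1)}=\alpha_k\bar E^{(k)}$, where the second term is absent for $k=K$. Summation by parts yields

$$\sum_k\langle\bar\lambda^{(k)},e_t^{(k)}\rangle=\sum_k\langle\bar\lambda^{(k)},\bar E^{(k)}-J_k\bar E^{(k-1)}\rangle=Q_t.$$

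Apply Lemma A.2 with $d^{(k)}=\eta\lambda^{(k)}$. Each $\nu^{(k)}$ has mean zero given all the $\lambda^{(j)}$. Therefore

$$\begin{aligned}\mathbb E_tR_{t+1}&\le R_t-2\eta Q_t+K\eta^2\Lambda_t^2+\frac4b(s+K\eta\Lambda_t)^2\\&\le R_t-2\eta Q_t+9K\eta^2\Lambda_t^2+8s^2/b\\&\le R_t-\eta Q_t+35s^2/b.\end{aligned}$$

The last step uses $K\eta=s\le1/63$. The initialization gives $\mathbb ER_0\le K/B\le s^2T/b$. Summing over $t$, we obtain

$$\frac1T\sum_{t<T}\mathbb EQ_t\le36Ks/b.\tag{5}$$

By Lemma A.1, both $\|E^{(K)}\|$ and $\frac1K\sum_k\|E^{(k)}\|$ are at most $\sqrt{2Q}+KQ$. Now use (5), Jensen's inequality, and $b\ge K^3s$. The call count follows from $B\le bT$. ∎

### A.3 Proof of Theorem 4.3(a)

Update (2) has the form of Lemma A.2 with $d^{(k)}=a(h_t^{(k)}-\hat g^{(k)}(h_t^{(k-1)}))$. For $a=s/\sqrt K$ and $b\ge K$, Cauchy–Schwarz gives $S^2\le2s^2(R_t+2)$. Moreover,

$$e_{t+1}^{(k)}=(1-a)e_t^{(k)}+\big[\nu^{(k)}+a(\hat g^{(k)}-g^{(k)})(h_t^{(k-1)})\big].$$

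The brackets are martingale differences when ordered by step and then by level. Thus

$$\mathbb E_tR_{t+1}\le(1-a+16s^2/b)R_t+34s^2/b.$$

For large $b$, this implies $\mathbb ER_t\le68\sqrt Ks/b$.

On any path, $\|E^{(K)}\|\le\sum_k\|e^{(k)}\|\le\sqrt{KR_t}$, which gives the adaptive bound.

On a fixed path, the Jacobians at $G^{(k-1)}(x_t)$ are deterministic contractions. Use them in (3). Orthogonality of the martingale differences then gives $\mathbb E\|\bar E^{(k)}\|^2\le\mathbb ER_t$. Lemma A.1 bounds the expected error by $\sqrt{\mathbb ER_t}+\frac K2\mathbb ER_t$, and the first term dominates for large $b$. ∎

## B Appendix: Lower Bounds for Tracking

### B.1 Useful Lemmas

We first build a nonexpansive map in which one variable, the *address*, selects a rotation of another, the *register*.

**Lemma B.1.** *Let $O_1,\dots,O_n$ be orthogonal $d\times d$ matrices, and let $u_i=10\mathbf e_i\in\mathbb R^n$. There is a nonexpansive self-map $\Theta$ of $\mathbb R^n\times\mathbb R^d$, with $C$-Lipschitz Jacobian, such that*

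$$\Theta(u_i,0)=(u_i,0),\qquad D\Theta(u_i,0)=\mathrm{diag}(I,O_i).$$

*Proof.* For $\delta=(\delta_0,w)\in\mathbb R\times\mathbb R^d$, put $q=(1+\delta_0)_+$ and $r=\|w\|$. Define

$$M(\delta)=(\delta_0-q^3r^2,\ q^2w).$$

Register directions orthogonal to $w$ are scaled by $q^2$. On the remaining plane,

$$I-DM^\top DM=\begin{pmatrix}2q^2r^2-9q^4r^4&-6q^5r^3\\-6q^5r^3&1-q^4-4q^6r^2\end{pmatrix}.$$

If $r\le1/3$ and $q\le1-8r^2$, the diagonal entries are at least $q^2r^2$ and $4r^2$. The determinant is then nonnegative, so $\|DM\|\le1$. Near the origin we have $\|DM\|\le1+C\|\delta\|$, because $DM(0)=I$.

To compensate near the origin, let $\varphi=\|\delta\|+2\delta_0$ and $\psi=\varphi_+^3$. This function is convex. Where $\varphi>0$,

$$\nabla^2\psi=6\varphi\,\nabla\varphi\nabla\varphi^\top+\frac{3\varphi^2}{\|\delta\|}\Big(I-\frac{\delta\delta^\top}{\|\delta\|^2}\Big).$$

The Hessian has bounded derivative there and vanishes as $\varphi\to0$, so it is globally $C$-Lipschitz. On the cone $\delta_0\ge-\|\delta\|/4$, we have $\langle\nabla\varphi,\delta\rangle=\varphi\ge\|\delta\|/2$. Hence $\nabla^2\psi\succeq c\|\delta\|I$ on that cone.

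Let $W=\mathrm{id}-A\nabla\psi$ and $\Omega=\{\delta_0\le r_0,\ \|w\|\le r_0\}$. Choose the universal constant $A$ large, and then $r_0$ small. On $\Omega$, the map $W$ differs from the identity only where $\|\delta\|\le2r_0$. So we may assume that $0\preceq DW\preceq I$ and $\|W(\delta)-\delta\|\le\|\delta\|/20$ on $\Omega$. The Jacobian of $M\circ W$ has norm at most one on $\Omega$:

- If $\delta_0\ge-\|\delta\|/4$, its norm is at most $(1+C\|\delta\|)(1-Ac\|\delta\|)\le1$.
- Otherwise $W(\delta)=(\delta_0',w')$ satisfies $\delta_0'\le-\|w'\|/6$ and $\|w'\|\le2r_0\le1/48$. Thus $q\le1-8r^2$ at $W(\delta)$, and both factors have norm at most one.

Also, $M\circ W$ fixes the origin with Jacobian $I$, and equals $(\delta_0,0)$ when $\delta_0\le-1$.

On the convex set $\{\|u\|\le10+r_0,\ \|w\|\le r_0\}$, at most one coordinate of $u$ exceeds 9. If none does, map $(u,w)$ to $(u,0)$. If coordinate $i$ does, apply $M\circ W$ to $(\langle u,\mathbf e_i\rangle-10,w)$, add 10 back, and multiply the register by $O_i$. The pieces agree to first order at their boundaries. The resulting map is therefore nonexpansive with $C$-Lipschitz Jacobian.

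Finally, precompose with two maps into this set. For the register, use $w/\sqrt{1+\|w\|^2/r_0^2}$. For the address, keep radii up to 10 and send a radius $\rho>10$ to $10+r_0\tanh((\rho-10)/r_0)$. Both maps are nonexpansive, have $C$-Lipschitz Jacobians, and agree with the identity to first order at $(u_i,0)$. ∎

Our instances add a scalar *clock* $\tau$. Level $k$ applies a map $\Theta_k$ to $(u,w)$, leaves $\tau$ unchanged, and adds $c_0n_k(\tau;\xi)$ to the register. Call this sample map $\bar g^{(k)}$.

**Lemma B.2.** *Suppose each $\Theta_k$ is nonexpansive with $C$-Lipschitz Jacobian, and*

$$\mathbb E\|n_k\|^2\le1,\qquad \mathbb E\|n_k'\|^2+\|\mathbb En_k'\|\le C/K,\qquad \mathbb E\|n_k''\|^2\le C.$$

*For a universal $c_0>0$, these levels satisfy Assumption 3.1 after each space is rescaled by a factor between two universal constants.*

*Proof.* Expanding the squares shows that the first condition of the assumption holds with a factor $1+C/K$. The second holds with a factor $C$. Let $\varrho_k=c_0^{-1}(1+C/K)^{-k/2}$ and

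$$g^{(k)}(\cdot\,;\xi)=\varrho_k\,\bar g^{(k)}(\cdot/\varrho_{k-1};\xi).$$

The first factor becomes one, the second becomes $O(c_0^2)$, and the variance is at most one. ∎

This rescaling changes lengths and errors only by constant factors, and it commutes with (2). We therefore work with the unscaled maps.

All paths below keep the input register at zero. At an address, Lemma A.1 shows that register shifts $e^{(k)}$ produce the output register

$$\sum_kA_ke^{(k)}+O\Big(K\Big(\sum_k\|e^{(k)}\|\Big)^2\Big),\tag{6}$$

where $A_k$ is the product of the register Jacobians after level $k$.

### B.2 Proof of Theorem 4.2

Fix a small universal $\delta>0$. Put $m=K-1$, $J=\lceil\sqrt m\rceil$, and $\beta=\sqrt{\delta/J}$. The dimension $d$ will be taken large. Below, $o(1)$ refers to $d\to\infty$ and is uniform over estimators.

**The instance.** Use one address for every sign array $\sigma\in\{\pm1\}^{m\times d}$. At that address, choose the rotations in Lemma B.1 so that $A_k=\mathrm{diag}(\sigma_k)$ for $k\le m$.

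For $k\le m$ and $\gamma\le\Gamma$, draw independent uniform *items* $v_k^\gamma\in\{\pm1\}^d$. Let $\chi:\mathbb R\to[0,1]$ be smooth, supported in $(-1,1)$, with $\chi(0)=1$. Set $n_K=0$ and

$$n_k(\tau;\xi)=\frac{\xi}{\sqrt{pd}}\sum_\gamma\chi\Big(\frac\tau{\sqrt K}-2\gamma\Big)v_k^\gamma,\qquad \xi\sim\mathrm{Bernoulli}(p).$$

The path has $\Gamma$ phases. In phase $\gamma$, it moves the clock to $2\gamma\sqrt K$ and plays $J$ rounds. In each round it travels to an address in $\lceil15/s\rceil$ steps and waits there for $\lceil1/s\rceil$ steps. Take as many phases as fit into $T$ steps. Then $\Gamma\asymp sT/\sqrt K$, and a constant fraction of all steps are waiting steps. Set

$$p=\frac{\delta m\Gamma}{2KbT}\asymp\frac{s}{\sqrt Kb}.$$

Since $p\le1/K$, Lemma B.2 applies. Dropping the phase index, (6) shows that the true output register during a wait is

$$c_0\sqrt{p/d}\;Y+O(K^3p),\qquad Y_i=\sum_{k\le m}\sigma_{ki}v_{ki}.\tag{7}$$

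A call with $\xi=0$ involves no item. A call with $\xi=1$ involves at most two, which we call *discovered*. The expected number of discovered items is at most $2pKbT=\delta m\Gamma$.

**The path.** Each phase starts with no *retired* items and with $\bar v_{ki}=0$. A round proceeds as follows.

1. Draw $\theta_1,\dots,\theta_d$ independently with density $\rho(\theta)=\beta^{-1}\cos^2(\pi\theta/2\beta)$ on $[-\beta,\beta]$.
2. Set $r_{ki}=0$ for retired items and $r_{ki}=v_{ki}-\bar v_{ki}$ otherwise. Draw independent signs $\sigma_{ki}$ with means $\theta_ir_{ki}$, and go to address $\sigma$.
3. Average the reported registers over the wait and divide by $c_0m\sqrt{p/d}$, obtaining $\tilde\theta$. Clip its coordinates to $[-\beta,\beta]$, obtaining $\hat\theta$.
4. Define
$$\zeta_{ki}=\frac{\sigma_{ki}r_{ki}}{1+\sigma_{ki}\theta_ir_{ki}},\qquad F_k=\frac1d\sum_i\hat\theta_i\zeta_{ki}.$$
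For each unretired item, replace $\bar v_{ki}$ by $\bar v_{ki}+\sigma_{ki}\theta_i(1-\bar v_{ki}^2)$. Then retire every item with $F_k>1/(8m)$.

This path is output-driven. Since $\beta\le1/4$, we always have $|\bar v_{ki}|\le1$ and $|\zeta_{ki}|\le4$.

**Only discovered items are retired.** Consider an ideal game in which step 4 may retire only discovered items. Its transcript consists of the estimator's random seed, the Bernoulli outcomes, the discovered items, and all $\theta$ and $\sigma$ drawn so far. The transcript determines all reports, all retirements, and all $\bar v$.

The likelihood of a transcript depends on an undiscovered bit $v$ only through the factors $1+\sigma\theta(v-\bar v)$, one for each round played in its phase. These bits are therefore conditionally independent. If $v$ has mean $\bar v$, reweighting by one factor has normalizing constant one and changes the mean to $\bar v+\sigma\theta(1-\bar v^2)$. By induction, $\bar v$ is the posterior mean.

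The last reweighting cancels the denominator of $\zeta_{ki}$. Hence, given the transcript at the end of a round, the $\zeta_{ki}$ of an undiscovered item are independent and centered. It follows that $\mathbb E[F_k^2\mid\text{transcript}]\le16\beta^2/d$ for such an item.

By Chebyshev's inequality and a union bound, no undiscovered item crosses the threshold in any round, except with probability $o(1)$. The real and ideal games coincide outside this event. We now analyze the ideal game.

**An accurate answer retires many items.** Fix a round, and let

$$\mathcal E=\frac1d\sum_i\mathbb E|\hat\theta_i-\theta_i|.$$

Condition on the past and on all items. The answer $\hat\theta$ depends on $\theta$ only through $\sigma$, and $\sum_k\zeta_{ki}$ is the derivative in $\theta_i$ of the log-likelihood of $\sigma$. Integration by parts gives

$$\mathbb E\Big[\hat\theta_i\sum_k\zeta_{ki}\Big]=1-\mathbb E\Big[(\hat\theta_i-\theta_i)\frac{\rho'(\theta_i)}{\rho(\theta_i)}\Big].$$

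We have $\mathbb E(\rho'/\rho)^2=\pi^2/\beta^2$ and $|\hat\theta_i-\theta_i|\le2\beta$. Averaging over $i$ and applying Cauchy–Schwarz,

$$\mathbb E\sum_kF_k\ge1-\sqrt{20\mathcal E/\beta}\ge\frac34-\frac{20\mathcal E}\beta.\tag{8}$$

Given the past, the items, and $\theta$, all $\zeta_{ki}$ are independent and centered. The Gram matrix of the vectors $\zeta_k/\sqrt d$ has diagonal entries at most 16 and off-diagonal second moments at most $256/d$. Its norm is thus at most 17 with probability $1-o(1)$. In that case $\sum_kF_k^2\le17\beta^2$.

Let $N$ be the number of items retired in this round. With probability $1-o(1)$, every other item has $F_k\le1/(8m)$, and so

$$\sum_kF_k\le\frac18+\beta\sqrt{17N}\le\frac14+34\beta^2N.$$

The sum is always at most $4m\beta$. Together with (8), this gives

$$\frac{20\mathcal E}\beta+34\beta^2\,\mathbb EN\ge\frac12-o(1).$$

Each discovered item is retired at most once. The average of $\mathbb EN$ over the $\Gamma J$ rounds is therefore at most $\delta m/J$, and the second term averages at most $34\delta^2$. For small $\delta$ and large $d$, the average of $\mathcal E$ is at least $\beta/50$.

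**Returning to the tracking error.** For an unretired item, the conditional mean of $\sigma_{ki}\theta_i$, given the past and the items, has magnitude at most $2\beta^2$. So each round increases $\mathbb E\bar v_{ki}^2$ by at most $5\beta^2$. Hence $\mathbb E|\bar v_{ki}|\le\sqrt{5\delta}$ throughout.

Given also $\theta$, the summands of $Y_i$ are independent signs. Their means are $\theta_i(1-\bar v_{ki}v_{ki})$ for unretired items and zero for retired ones. The expected retired fraction averages at most $\delta$ over the rounds. On average over the rounds, therefore,

$$\frac1d\sum_i\mathbb E|Y_i/m-\theta_i|\le m^{-1/2}+\beta(\delta+\sqrt{5\delta})\le\beta/100,$$

provided $\delta$ is small and $K$ is large.

It follows that $\min\{1,|\tilde\theta_i-Y_i/m|\}$ has average expectation at least $\beta/100$. This quantity is bounded, so the same holds in the real game with $\beta/200$ once $d$ is large. By (7) and convexity of the norm,

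$$\mathrm{Err}\ge c\,m\beta\sqrt p-CK^3p\ge c\sqrt{Ks/b}-CK^{5/2}s/b.$$

The first term dominates when $b\ge CK^4s$. The bound holds on average over the items, and hence for some fixed choice of them. ∎

### B.3 Proof of Theorem 4.3(b)

Take the register to be $\mathbb C$. A level is either *silent*, with $n_k=0$, or *noisy*, with $n_k=\xi e^{i\tau/\sqrt K}$ for a standard complex Gaussian $\xi$. Advance the clock by $s/2$ at every step, and put $\phi=s/(2\sqrt K)$.

The clock is tracked exactly. At a noisy level, (2) gives

$$e_{t+1}=(1-a)e_t+c_0\bar\xi_{t+1}e^{i\phi t}(e^{i\phi}-1+a),$$

where $\bar\xi$ is the batch mean. These Gaussian processes are independent across levels and do not depend on the addresses. Since $|e^{i\phi}-1+a|^2\ge c(a^2+\phi^2)$, their variances for $t\ge1/\phi$ are at least $c\varsigma^2$, where

$$\varsigma^2=\max\{a,\phi\}/b.$$

The variances are also at most $CT/b$. So the remainder in (6) has expectation $O(K^3T/b)$, which is negligible for large $b$.

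If $a>s\sqrt K$, make every level noisy and let every $\Theta_k$ be the identity. The error is at least $c\sqrt K\varsigma\ge cK^{3/4}\sqrt{s/b}$.

Otherwise, set $r=1$ if $a\le s$, and $r=s/a$ if not. Replace each map from Lemma B.1 by

$$(1-r)\,\mathrm{id}+r^2\Theta(\cdot/r).$$

This map is nonexpansive with $C$-Lipschitz Jacobian, so Lemma B.2 applies. Its addresses are within distance $15r$ of each other. A rotation $e^{i\vartheta}$ now gives the register multiplier $1-r+re^{i\vartheta}$.

A block of $H$ levels can reverse the sign of the register:

- If $r=1$, take $H=1$ and $\vartheta=\pi$.
- If $r<1$, take $H=\lceil2\pi\sqrt{K/r}\rceil=O(K^{3/4})$. For $\vartheta\in[0,1]$ the multiplier has argument at least $r\sin\vartheta$. So some $\vartheta\le(rK)^{-1/2}$ gives argument exactly $\pi/H$. The squared modulus is at least $1-r\vartheta^2\ge1-1/K$.

Alternate noisy and silent blocks of $H$ levels. Noisy blocks have multiplier one, and the address decides which silent blocks reverse the sign. Leftover levels are silent identities. The sum of the residuals in each noisy block then reaches the output with a freely chosen sign and a factor of at least $1/2$.

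The path repeats the following cycle. It computes the residuals from the estimates and chooses the signs that make the real parts of all block contributions nonnegative. It reaches that address in $\lceil30r/s\rceil$ steps and waits equally long.

During a cycle, the old residuals shrink by at most a constant factor, because $ar\le s$ and $a\le1/2$. The new increments are centered. At every waiting step of a cycle that starts after time $1/\phi$, the expected error is therefore at least

$$c\,(K/H)\sqrt H\,\varsigma.$$

For $r=1$, this is at least $cK\sqrt{\phi/b}$. For $r<1$, it is at least $cK^{3/4}r^{-1/4}\sqrt{s/b}$. Both are at least $cK^{3/4}\sqrt{s/b}$, and these waiting steps form a constant fraction of all steps. ∎

## C Appendix: Smoothed-GDA with Adjoint-VR

Write $y=\sqrt K\,v$ and $P(x,v)=f(G(x),\sqrt Kv)$. The map $G$ is nonexpansive and $DG$ is $K$-Lipschitz. Hence $P$ is $\ell$-smooth with $\ell=2K$. Its PL constant in $v$ is $K\mu$, and $\omega=2\ell$. Following [8, 9], define

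$$P_\omega=P+\frac\omega2\|x-z\|^2,\qquad d(v,z)=\min_xP_\omega,\qquad \Psi(z)=\min_x\Big\{\Phi(x)+\frac\omega2\|x-z\|^2\Big\},$$

and let $V=P_\omega-2d+2\Psi$. Put

$$X=\|\nabla_xP_\omega\|,\qquad Y=\|\nabla_vP\|,\qquad Z=\omega\|x-z\|.$$

### C.1 Useful Lemmas

**Lemma C.1.** *Let $\mathcal D_t=\|p_t-\nabla_xP\|+\|\sqrt Kq_t-\nabla_vP\|$, with the gradients taken at $(x_t,v_t)$. Then*

$$V_{t+1}-V_t\le-s\Big(\frac{X_t+Y_t}8+\frac{Z_t}{64\sqrt\kappa}\Big)+2s\mathcal D_t+CKs^2.$$

*Proof.* Both minimizations above are $\ell$-strongly convex. Their minimizers $\bar x(v,z)$ and $x^*(z)$ are $C$-Lipschitz. By Danskin's theorem,

$$\nabla_vd=\nabla_vP(\bar x,v),\qquad \nabla_zd=\omega(z-\bar x),\qquad \nabla\Psi=\omega(z-x^*).$$

Thus $V$ is $C\ell$-smooth. Strong convexity also gives $\|\nabla_vd-\nabla_vP\|\le\ell\|x-\bar x\|\le X$.

Using strong convexity, $\Psi\ge d$, and the PL condition in turn,

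$$\frac\ell2\|\bar x-x^*\|^2\le\Phi(\bar x)-P(\bar x,v)\le\frac{\|\nabla_vd\|^2}{2K\mu}.$$

Consequently $\nabla_xV=\nabla_xP_\omega$, and

$$\|\nabla_vV+\nabla_vP\|\le2X,\qquad \|\nabla_zV-\omega(z-x)\|=2\omega\|\bar x-x^*\|\le4\sqrt{2\kappa}\,(X+Y).$$

For any vectors, $\langle u,\mathsf N(\hat u)\rangle\ge\|u\|-2\|u-\hat u\|$. The three updates therefore change $V$, to first order, by at most

$$-sX+\frac s4(2X-Y)+\frac s8(X+Y)-\frac{sZ}{64\sqrt\kappa}+2s\mathcal D_t.$$

The second-order remainder is at most $C\ell s^2$. ∎

**Lemma C.2.** *With the parameters of Theorem 5.1, $\frac1T\sum_{t<T}\mathbb E\mathcal D_t\le C\epsilon'$.*

*Proof.* These parameters satisfy the hypotheses of Theorem 4.1. Let $\bar U(h,y)$ be the mean of $U(h,y)$. The variance of $U$ is at most 2. Replacing its independent factors one at a time gives

$$\big(\mathbb E\|U(h,y)-U(h',y')\|^2\big)^{1/2}\le2\sum_{k=0}^K\|h^{(k)}-h'^{(k)}\|+2\|y-y'\|.\tag{9}$$

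By Lemma A.2 and (4), $\|h_{t+1}^{(k)}-h_t^{(k)}\|_t\le s(1+\Lambda_t)$.

Let $W_t=\mathbb E\|(p_t,q_t)-\bar U(h_t,y_t)\|^2$. In step 4, the new error equals $1-s$ times the old error plus a centered term. Hence

$$W_{t+1}\le(1-s)W_t+CK^2s^2(1+\mathbb EQ_t)/b.$$

With $W_0\le2/B$ and (5), the time average of $W_t$ is at most $CK^2s/b$.

Comparing $h_t$ with the exact inner values, using (9) for the first component and the smoothness of $f$ for the second, gives

$$\mathbb E\mathcal D_t\le2\sqrt{KW_t}+2\sum_k\mathbb E\|E_t^{(k)}\|+\sqrt K\,\mathbb E\|E_t^{(K)}\|.$$

By Theorem 4.1, the time average is at most $C\sqrt{K^3s/b}\le C\epsilon'$. ∎

### C.2 Proof of Theorem 5.1

Since $P_\omega\ge d$ and $\Psi\ge d$, we have $V\ge\Psi\ge\inf\Phi$. At the initial point, $\Psi\le\Phi(x_0)$ and

$$P-d\le\frac{\|\nabla_xP\|^2}{2\ell}\le\frac1{2\ell}.$$

Thus $V_0-\inf\Phi\le\Delta$. Summing Lemma C.1 and applying Lemma C.2,

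$$\frac1T\sum_{t<T}\mathbb E\Big[X_t+Y_t+\frac{Z_t}{\sqrt\kappa}\Big]\le C\Big(\frac\Delta{sT}+\epsilon'+Ks\Big)\le C\epsilon'.$$

Now $\|\nabla_xf(G(x),y)\|\le X+Z$ and $\|\nabla_yf(G(x),y)\|=Y/\sqrt K$. Both stationarity bounds follow when the constant in the definition of $\epsilon'$ is large enough.

Each level uses $O(bT)=O\big(K^3(\Delta/\epsilon'+\sqrt K)/\epsilon'^2\big)$ samples, which is the stated bound. ∎
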